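\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{introA}{Theorem \ref{thm:invisible}}
\newtheorem*{introB}{Theorem \ref{thm:main}}
\newtheorem*{introC}{Proposition \ref{prop:upper}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rev}{\overleftarrow}
\DeclareMathOperator{\aco}{aco}

\title{Exponential Lower Bounds for\\ High-Accuracy Signature Coefficient Recovery via Kernels}
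\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coefficient in level $n$ of the signature of a path can be approximated by a linear combination of $2^n$ signature kernels, each taken against a filtering path with at most $n$ segments. We ask whether the exponential factor can be removed by choosing the filters adaptively, combining the kernels nonlinearly, or padding and time-augmenting the input. For deterministic algorithms at high accuracy, it cannot. Suppose that an algorithm sees its input only through such kernels, supplied to $2^n$ bits, between paths whose variations have product at most $2^n$. Suppose also that it recovers a coefficient with $n\ge6$ distinct indices to $22n^2$ bits on all piecewise linear paths of variation at most one. We prove that, in the worst case, the numbers $m_i$ of linear segments in its filters satisfy $\sum_i m_i^3>2^n/n^5$. Hence $2^n$ kernels is optimal up to a polynomial factor for filters of polynomial size, and the total size of the filters is always exponential. Some restriction on size is needed for the first conclusion: on a padded input, eight filters with $\mathcal O(2^{n/2})$ segments suffice. The proof constructs a short path which the filters cannot see, using an exact product formula for nilpotent groups whose length is polynomial in the dimension and the step.
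\end{abstract}

\section{Introduction}\label{sec:intro}

The signature $S(x)$ of a path $x:[0,1]\to\R^d$ collects its iterated integrals $S(x)^I$, one for each multi-index $I=(i_1,\dots,i_n)$. It was introduced by Chen \cite{chen}, and it determines a path of bounded variation up to tree-like equivalence \cite{hl}. Level $n$ has $d^n$ entries, so deep levels are costly to compute in full. The \emph{signature kernel} $\kk_{x,z}=\langle S(x),S(z)\rangle$ avoids this cost \cite{ko,goursat}. If $x$ and $z$ are piecewise linear with $L$ and $m$ segments, it is obtained by solving a Goursat PDE over $Lm$ cells, with no tensors being formed.

\medskip
Shmelev and Salvi \cite{ss} showed that kernels can also isolate a single coefficient. They pair the input with rescaled copies of an axis path with $n$ segments, and combine the results through a mixed finite difference and a Vandermonde system of depth $M$. This takes $(M+1)2^n$ kernels, all of which can be computed in parallel. The serial cost is $\mathcal O(Ln2^n)$ for fixed $M$. By comparison, algorithms which read the increments of $x$ directly need only $\mathcal O(Ln^2)$ operations; see \cite{nygaard,ss2} for recent work. The subject of this paper is whether the factor $2^n$ belongs to one particular construction or to the kernel itself.

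\medskip
For linear combinations of kernels on the unaugmented input, known results give the answer. If $x$ is a straight line with increment $v$, then
\[
S(x)^{(1,\dots,n)}=\frac{v_1\cdots v_n}{n!},\qquad
\kk_{x,z}=\sum_{k\ge0}\frac{\langle v,z_1-z_0\rangle^k}{(k!)^2}.
\]
A linear combination of kernels is therefore a shallow network approximating a monomial. Such networks need exponentially many units \cite{ltr,rt}, for the same reason that monomials have large Waring rank \cite{nw,rs}. We claim no novelty for this case.

The argument fails as soon as kernel values may be multiplied. A straight line is determined to any accuracy by $d$ kernels. For every path, the sum of the coefficients over all permutations of $(1,\dots,n)$, which is also computed with exponentially many kernels in \cite{ss}, is a product of $n$ increments and so needs only $n$. Since signature coefficients satisfy many polynomial relations, one might hope for a similar shortcut to a single coefficient. We know of no earlier lower bound which excludes one.

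\medskip
We state our results here for $I=(1,\dots,n)$ with $n\ge6$. Multi-indices with repeated entries are treated in the body of the paper. The first result says that any small family of filters has a blind spot.

\begin{introA}[Invisible Paths]
Let $z_1,\dots,z_r$ be piecewise linear paths in $\R^n$ with $m_1,\dots,m_r$ segments, where $\sum_i m_i^3\le 2^n/n^5$. For every $N\ge n$ there is a piecewise linear path $x$ of variation at most $1$ such that
\[
|S(x)^I|\ge(2^nN)^{-11n},
\]
while each of the levels $1,\dots,N$ of $S(x)$ is orthogonal to the signature of every subpath of every $z_i$.
\end{introA}

The size of the coefficient falls only polynomially in $N$, whereas the contribution of the levels beyond $N$ falls factorially. Extra precision is therefore of little help to an algorithm. We allow algorithms to apply linear maps to the input, to add fixed channels such as time, to attach fixed paths at either end, to choose each query in the light of earlier replies, and to process the replies in any way. A \emph{budget} $B$ bounds both the number of bits in a reply and the product of the variations of the two paths in a kernel (Definition \ref{def:algorithm}).

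\begin{introB}
Let $B\ge\max(n,30)$. Suppose a deterministic kernel algorithm with budget $B$ recovers $S(x)^I$ with error less than $(2^nB)^{-11n}$ on all piecewise linear paths of variation at most $1$. Then in some run the numbers of segments of its filters satisfy
\[
\sum_i m_i^3>\frac{2^n}{n^5}.
\]
If the algorithm applies only linear maps to the input, the same holds for $\sum_i m_i^2$.
\end{introB}

Thus, even with kernels known to $2^n$ bits, obtaining $22n^2$ bits of the coefficient from filters of polynomial size takes $2^n/n^{\mathcal O(1)}$ evaluations. In this regime the kernel count of \cite{ss} is optimal up to a polynomial factor. For filters of any size, the total number of segments exceeds $2^{n/3}/n^{5/3}$. Our last result shows that long filters do bring a saving, so that any general lower bound has to involve their size.

\begin{introC}
Let $0\le j\le n/2$. After one fixed segment in a new channel is attached to each end of the input, $S(x)^I$ can be recovered to any accuracy from $2^{n-2j+2}$ sufficiently precise kernels, whose filters have at most $6\cdot2^j+n$ segments.
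\end{introC}

For $j=\lfloor n/2\rfloor$ this lowers the total number of segments from $n2^n$ to $\mathcal O(2^{n/2})$.

\medskip
The rest of Section \ref{sec:intro} fixes notation, defines the model and outlines the method. In Section \ref{sec:lie} we find a Lie polynomial which is invisible to the filters, and in Section \ref{sec:paths} we convert it into a short path. Section \ref{sec:lower} derives the lower bounds, Section \ref{sec:upper} gives the constructions with which they should be compared, and Section \ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\subsection{Signatures and Kernels}

All paths are continuous, of bounded variation and parametrised by $[0,1]$. We write $\|x\|_1$ for the Euclidean $1$-variation, $x*y$ for concatenation and $\rev x$ for time reversal. A vector also denotes the linear path with that increment. Segments of a piecewise linear path may be constant, and a constant path counts as one segment.

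Let $T^N=\bigoplus_{k=0}^N(\R^d)^{\otimes k}$ be the truncated tensor algebra, with the tensor product written as juxtaposition. The tensors $e_J=e_{j_1}\cdots e_{j_k}$ form an orthonormal basis. For a tensor series $F$, we write $F^{(k)}$ for its $k^{th}$ level and $F^J$ for the coefficient of $e_J$.

\begin{definition}[Signature and Signature Kernel]
The signature of $x$ over $[s,t]$ has levels $S(x)^{(0)}_{[s,t]}=1$ and
\[
S(x)^{(k)}_{[s,t]}=\int_{s<t_1<\dots<t_k<t}dx_{t_1}\otimes\dots\otimes dx_{t_k}.
\]
The interval is omitted when it is $[0,1]$, and $S^N(x)\in T^N$ is the truncation at level $N$. The kernel and the truncated kernel are $\kk_{x,z}=\sum_{k\ge0}\langle S(x)^{(k)},S(z)^{(k)}\rangle$ and $\kk^N_{x,z}=\langle S^N(x),S^N(z)\rangle$.
\end{definition}

We use the following standard facts \cite[Chapter 7]{fv}. For a vector $v$ and a linear map $A$,
\[
S(v)=\exp(v),\quad S(x*y)=S(x)S(y),\quad S(\rev x)=S(x)^{-1},\quad S(Ax)^{(k)}=A^{\otimes k}S(x)^{(k)}.
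\]
The map $S^N$ is continuous in $1$-variation, and factorial decay gives
\begin{equation}\label{eq:decay}
\bigl|\langle S(x)^{(k)},S(z)^{(k)}\rangle\bigr|\le\frac{(\|x\|_1\|z\|_1)^k}{(k!)^2}.
\end{equation}
Finally, for a homogeneous tensor $F$, Fubini's theorem gives
\begin{equation}\label{eq:letter}
\langle Fe_a,S(z)_{[s,t]}\rangle=\int_s^t\langle F,S(z)_{[s,u]}\rangle\,dz^{(a)}_u,\qquad
\langle e_aF,S(z)_{[s,t]}\rangle=\int_s^t\langle F,S(z)_{[u,t]}\rangle\,dz^{(a)}_u.
\end{equation}

\subsection{Kernel Algorithms}

An \emph{input} is a piecewise linear path $x$ in $\R^d$ with $\|x\|_1\le1$.

\begin{definition}[Query]\label{def:query}
A query consists of a linear map $A:\R^d\to\R^{d'}$, with $d'$ arbitrary, three paths $w^-,w^0,w^+$ in $\R^{d'}$, and a piecewise linear path $z$ in $\R^{d'}$ called the \emph{filter}. Its value on an input $x$ is $\kk_{\hat x,z}$, where
\[
\hat x=w^-*(Ax+w^0)*w^+.
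\]
Its \emph{scale} is $(\|A\|+\|w^-\|_1+\|w^0\|_1+\|w^+\|_1)\|z\|_1$, with $\|A\|$ the operator norm. The query is \emph{plain} if $w^-,w^0,w^+$ are constant.
\end{definition}

The map $A$ can select, repeat and rescale channels, so the queries of \cite{ss} are plain. The path $w^0$ covers time augmentation, and $w^\pm$ cover padding. The scale is an upper bound for $\|\hat x\|_1\|z\|_1$.

\begin{definition}[Kernel Algorithm]\label{def:algorithm}
A kernel algorithm with budget $B\in\mathbb N$ makes finitely many queries of scale at most $B$ and then outputs a real number. A valid reply to a query is any number within $2^{-B}$ of its value. Each query, the decision to stop, and the output are arbitrary deterministic functions of the preceding replies. The algorithm \emph{recovers $S(x)^I$ to accuracy $\varepsilon$} if its output differs from $S(x)^I$ by less than $\varepsilon$, for every input and all valid replies.
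\end{definition}

In a given run, $m_i$ denotes the number of segments of the $i^{th}$ filter. Nothing is charged for the dimension $d'$, for the auxiliary paths, or for any computation outside the kernels.

Throughout, we assume that each of $1,\dots,d$ occurs in $I$, so that $d\le n$. This is no loss for lower bounds, since any further channels may be held constant.

\begin{definition}\label{def:admissible}
Let $\nu_a$ be the number of occurrences of $a$ in $I=(i_1,\dots,i_n)$, and put
\[
R(I)=\prod_{a=1}^d(\nu_a+1)\le2^n,\qquad
\gamma_c=\sum_{j\,:\,i_j=c}(-1)^{j-1}\binom{n-1}{j-1}.
\]
We call $I$ \emph{admissible} if $\gamma_c\ne0$ for some $c$, and \emph{sorted} if $i_1\le\dots\le i_n$.
\end{definition}

\begin{example}
If some index occurs exactly once, then $I$ is admissible. This includes $I=(1,\dots,n)$, for which $R(I)=2^n$. If $I$ is sorted and $d\ge2$, it is admissible because $\gamma_1=(-1)^{\nu_1-1}\binom{n-2}{\nu_1-1}$. If $n$ is prime and $d\ge2$, every $I$ is admissible, because $\gamma_c\equiv\nu_c\not\equiv0\pmod n$.
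\end{example}

\subsection{Methodology}

We follow the adversary method of information-based complexity \cite{tww}. Every query is answered as though the input were constant. Once the algorithm has stopped, its filters are known, and we look for a second input which is consistent with the same replies but has a different coefficient. Linear algebra alone would produce a tensor, or a signed mixture of paths, and neither is an input. There are two steps.

\begin{enumerate}
\item Invisible Lie elements: find a Lie polynomial $\ell$ with $\ell^I\ne0$ which is orthogonal to the signatures of all subpaths of the filters.
\item Invisible paths: find a path of controlled variation which neither the filters nor the coefficient $I$ can distinguish from $\exp(\eta\ell)$ up to level $N$, with $\eta$ not too small.
\end{enumerate}

\section{Invisible Lie Elements}\label{sec:lie}

We need three degrees of invisibility, according to which subpaths of a filter are tested. Fix $N\ge n$ and set
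\[
W_1=\{(0,1)\},\qquad W_2=\{(0,t):0\le t\le1\},\qquad W_3=\{(s,t):0\le s\le t\le1\}.
\]

\begin{definition}
For $\kappa\in\{1,2,3\}$ and a path $z$, let $\cN_\kappa(z)$ be the space of all $F\in T^N$ such that
\[
\langle F^{(k)},S(z)^{(k)}_{[s,t]}\rangle=0\qquad\text{for all }0\le k\le N\text{ and }(s,t)\in W_\kappa.
\]
\end{definition}

Let $I$ be admissible and fix $c$ with $\gamma_c\ne0$. Our building blocks are the Lie elements
\[
X_v=\exp(-v)\,e_c\exp(v)\in T^N,\qquad \cX_c=\{X_v:v\in[-1,1]^d\}.
\]
Their exponentials are signatures of paths with three segments:
\begin{equation}\label{eq:three}
\exp(tX_v)=S^N\bigl((-v)*(te_c)*v\bigr).
\end{equation}
We write $\aco(\cX)$ for the convex hull of $\cX\cup-\cX$.

As a function of $v$, the coefficient $(X_v)^I$ is a monomial. The pairing of $X_v$ with a subpath of a filter is instead an integral of functions of two linear forms in $v$, and these forms range over a small number of subspaces of dimension at most five. A differential operator in $v$ can therefore kill all the pairings and keep the monomial. This is the partial derivative, or apolarity, method \cite{nw,rs}, applied to $X_v$ in place of a straight line.

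\begin{proposition}\label{prop:lie}
Let $I$ be admissible of length $n\ge2$, let $\kappa\in\{1,2,3\}$, and let $z_1,\dots,z_r$ be piecewise linear paths in $\R^d$ with $m_1,\dots,m_r$ segments, such that
\begin{equation}\label{eq:small}
\sum_{i=1}^r m_i^\kappa\le\frac{R(I)}{n^5}.
\end{equation}
Then there is $\ell\in\bigcap_i\cN_\kappa(z_i)$, homogeneous of degree $n$, with
\[
|\ell^I|\ge\frac1{(n-1)!}\qquad\text{and}\qquad \ell\in(2N^2)^{n-1}\aco(\cX_c).
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:lie}.
\end{proof}

\section{Invisible Paths}\label{sec:paths}

By Chow's theorem \cite[Theorem 7.28]{fv}, $\exp(\ell)$ is the truncated signature of some path. This does not suffice, since we must rescale the path to unit variation and $N$ may be exponential in $n$. We need a bound on the variation which is polynomial in $N$. We obtain one by matching $\exp(\eta\ell)$ only in a quotient of $T^N$ of small dimension.

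\subsection{An Exact Product Formula}

The quotient will depend on the filters, and we have no control over its structure constants. The usual ball-box theorem \cite[Theorem 10.2.7]{ledonne}, whose constant depends on the group, is therefore not enough. The following exact form of the Lie--Trotter formula depends only on the dimension and the step.

\begin{proposition}\label{prop:product}
Let $D,N$ be positive integers and $\Delta=DN$. Let $\mathcal A$ be a real unital associative algebra of dimension at most $D$, and let $\cX\subset\mathcal A$ be a nonempty compact set such that every product of $N+1$ elements of $\cX$ vanishes. Then, for every $Y\in\aco(\cX)$, the element
\[
\exp\Bigl(\frac{Y}{32\Delta^2}\Bigr)
\]
is a product of at most $10\Delta^2$ factors $\exp(tX)$ with $X\in\cX$ and $|t|\le1$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:product}.
\end{proof}

The proof works near a product at which a Jacobian minor is largest, a device taken from Nagel, Stein and Wainger \cite{nsw}. Markov's inequality, used as in Nisan and Szegedy's bound on the sensitivity of low-degree functions \cite{ns}, shows that allowing one more factor in a long product can at most double this maximum. By Cramer's rule, motion along any generator can then be imitated by adjusting the existing factors at bounded speed. Unlike a product formula, this last property passes to convex combinations.

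\subsection{The Ideal of a Filter}

That tensors vanishing on all initial subpaths are stable under appending letters is part of Prei\ss's theory of path varieties \cite[Theorem 3.2]{preiss}. We need only this elementary fact, its mirror image and a dimension count.

\begin{lemma}\label{lem:ideal}
Let $z$ be piecewise linear with $m$ segments. The subspaces $\cN_3(z)\subset\cN_2(z)\subset\cN_1(z)$ are graded. Moreover, $\cN_2(z)$ is a right ideal of $T^N$, and $\cN_3(z)$ is a two-sided ideal of codimension at most $(N+1)^3m^2$.
\end{lemma}

\begin{proof}
The inclusions and the grading follow from the definition, and the ideal properties from \eqref{eq:letter}. Parametrise each segment linearly. When $s\le t$ range over a fixed pair of segments, Chen's relation shows that $S(z)^{(k)}_{[s,t]}$ is a polynomial of degree at most $k$ in $(s,t)$. For $k\le N$ its values thus span a space of dimension at most $(N+1)^2$. There are $N+1$ levels and at most $m^2$ pairs.
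\end{proof}

\begin{theorem}[Invisible Paths]\label{thm:invisible}
Let $I$ be admissible of length $n\ge6$, let $N\ge n$, and put $K=2^nN$. Let $\kappa\in\{1,2,3\}$, with $N<2n$ if $\kappa=1$. Suppose that the piecewise linear paths $z_1,\dots,z_r$ in $\R^d$ satisfy \eqref{eq:small}. Then there is an input $x$ with fewer than $K^8$ segments such that
\[
S^N(x)-1,\ \ S^N(\rev x)-1\ \in\ \bigcap_i\cN_\kappa(z_i)
\qquad\text{and}\qquad
S(x)^I=-S(\rev x)^I\ge K^{-11n}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal J$ consist of the $F\in T^N$ with $F^J=0$ for every consecutive subword $J$ of $I$, including the empty word and $I$ itself. This is a graded two-sided ideal of codimension at most $(n+1)^2$. By Lemma \ref{lem:ideal},
\[
\mathcal I=\mathcal J\cap\bigcap_i\cN_3(z_i)
\]
is also a graded two-sided ideal. Condition \eqref{eq:small} gives $\sum_i m_i\le2^n/n^5$, so
\[
\dim(T^N/\mathcal I)\le(n+1)^2+(N+1)^3\,\frac{4^n}{n^{10}}\le4^nN^3=:D.
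\]
With $\Delta=DN$ we have $\Delta^2=16^nN^8$, and hence $32\sqrt n\,\Delta^2\le K^8$.

Take $\ell$ from Proposition \ref{prop:lie}, changing its sign if necessary so that $\ell^I>0$. Apply Proposition \ref{prop:product} in $T^N/\mathcal I$ to the images of $\cX_c$ and of $Y=(2N^2)^{1-n}\ell$. By \eqref{eq:three}, we obtain a path $y$ with at most $30\Delta^2<K^8$ segments, each of length at most $\sqrt n$, such that
\[
S^N(y)\equiv\exp\bigl(Y/(32\Delta^2)\bigr)\pmod{\mathcal I}.
\]
Then $x=K^{-8}y$ is an input. Rescaling a path acts on its signature by the automorphism of $T^N$ which multiplies level $k$ by the $k^{th}$ power of the scaling factor. This automorphism preserves the graded ideal $\mathcal I$. Since $\ell$ has degree $n$,
\begin{equation}\label{eq:congruence}
S^N(x)\equiv\exp(\eta\ell),\qquad S^N(\rev x)\equiv\exp(-\eta\ell)\pmod{\mathcal I},\qquad
\eta=\frac{K^{-8n}}{32\Delta^2(2N^2)^{n-1}}.
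\end{equation}

If $\kappa\ge2$, then $\cN_\kappa(z_i)$ is a right ideal containing $\ell$, so it contains $\exp(\pm\eta\ell)-1$. If $\kappa=1$, then $\ell^2=0$ in $T^N$ and the same conclusion holds. As $\mathcal I\subset\cN_\kappa(z_i)$, the first assertion follows from \eqref{eq:congruence}.

As $\mathcal I\subset\mathcal J$, we also get $S(x)^I=\eta\ell^I=-S(\rev x)^I$. Finally, $(n-1)!\le n^{n-1}$ and $2nN^2\le K^2$, so
\[
\eta\ell^I\ge K^{-8n-8}(2nN^2)^{1-n}\ge K^{-10n-6}\ge K^{-11n}.\qedhere
\]
\end{proof}

\section{Lower Bounds for Kernel Algorithms}\label{sec:lower}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $I$ be admissible of length $n\ge6$, and let $B\ge\max(n,30)$. Every deterministic kernel algorithm with budget $B$ which recovers $S(x)^I$ to accuracy $(2^nB)^{-11n}$ has a run in which
\[
\sum_i m_i^3>\frac{R(I)}{n^5}.
\]
If all its queries are plain, it has a run in which $\sum_i m_i^2>R(I)/n^5$. Both statements hold even if accuracy is required only on inputs with at most $(2^nB)^8$ segments.
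\end{theorem}

\begin{proof}
Take $N=B$. By \eqref{eq:decay} and $k!\ge(k/e)^k$, any query of scale at most $B$ satisfies, on every input,
\begin{equation}\label{eq:tail}
|\kk_{\hat x,z}-\kk^N_{\hat x,z}|\le\sum_{k>B}\Bigl(\frac{e^2B}{k^2}\Bigr)^k\le\sum_{k>B}4^{-k}\le2^{-B-1}.
\end{equation}
Answer each query with
\begin{equation}\label{eq:reply}
\kk^N_{w^-*w^0*w^+,\,z}.
\end{equation}
By \eqref{eq:tail} these replies are valid for the constant input, so the algorithm stops. Let $A_i$ and $z_i$ be the maps and filters of this run. Put $\kappa=2$ if all queries are plain and $\kappa=3$ otherwise, and suppose for a contradiction that \eqref{eq:small} holds. Apply Theorem \ref{thm:invisible} to the paths $A_i^{\top}z_i$, which lie in $\R^d$ and have $m_i$ segments. Let $y$ be either the resulting input $x$ or its reversal. Since
\[
\langle S(A_iy)^{(k)},S(z_i)^{(k)}_{[s,t]}\rangle=\langle S(y)^{(k)},S(A_i^\top z_i)^{(k)}_{[s,t]}\rangle,
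\]
we have $S^N(A_iy)-1\in\cN_\kappa(z_i)$ for each $i$.

If the queries are plain, this gives $\kk^N_{A_iy,z_i}=1$, which is the reply \eqref{eq:reply}. By \eqref{eq:tail}, all replies are valid for $y$.

In the general case we traverse $y$ quickly. For $0<\delta<1$, the path $y^\delta_t=y_{\min(t/\delta,1)}$ is an input with the same signature as $y$ and one more segment. The variation of $w_i^0$ on $[0,\delta]$ tends to zero with $\delta$. Chen's relation and continuity of $S^N$ therefore give
\[
S^N\bigl(w_i^-*(A_iy^\delta+w_i^0)*w_i^+\bigr)\longrightarrow S^N(w_i^-)\,S^N(A_iy)\,S^N(w_i^0*w_i^+)\qquad\text{as }\delta\to0.
\]
Because $\cN_3(z_i)$ is a two-sided ideal, the factor $S^N(A_iy)$ may be replaced by $1$ when the limit is paired with $S^N(z_i)$. So the truncated value of the $i^{th}$ query on $y^\delta$ tends to the reply \eqref{eq:reply}. There are finitely many queries, and for small $\delta$ all the differences are at most $2^{-B-1}$. By \eqref{eq:tail}, all replies are then valid for $y^\delta$.

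In both cases the same run, and hence the same output, is possible for two inputs whose coefficients differ by at least $2(2^nB)^{-11n}$. This contradicts the assumed accuracy. Thus \eqref{eq:small} fails, which proves both statements since $m_i^3\ge m_i^2$.
\end{proof}

\begin{remark}
The same proof applies if each query also returns the kernel of $\hat x$ against every initial subpath of its filter, to within $2^{-B}$. These values form one edge of the PDE grid, and are among those reused in \cite[Section 4.1]{ss}. Values at intermediate times of the input are not covered, since they give access to its individual increments.
\end{remark}

Truncated kernels, which yield exact formulas in \cite[Section 2.1]{ss}, admit a bound which is linear in the sizes of the filters.

\begin{theorem}\label{thm:truncated}
Let $I$ be admissible of length $n\ge6$. Consider a deterministic adaptive algorithm which makes plain queries of unrestricted scale and receives the exact values of kernels truncated at levels below $2n$. If it recovers $S(x)^I$ to accuracy $(2^{n+1}n)^{-11n}$, then it has a run in which $\sum_i m_i>R(I)/n^5$.
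\end{theorem}

\begin{proof}
On the constant input every reply is $1$. If this run satisfies \eqref{eq:small} with $\kappa=1$, apply Theorem \ref{thm:invisible} with $N=2n-1$ to the paths $A_i^\top z_i$. The inputs $x$ and $\rev x$ then produce exactly the same replies, and their coefficients differ by at least $2(2^{n+1}n)^{-11n}$.
\end{proof}

\section{Example: Trading Kernels for Segments}\label{sec:upper}

We now compare these bounds with what can be achieved. For the axis path, the forward difference of \cite{ss} amounts to the identity
\begin{equation}\label{eq:forward}
\prod_{l=1}^n\bigl(\exp(e_{i_l})-1\bigr)=e_I+\text{higher levels},
\end{equation}
whose left side expands into $2^n$ signatures. A group commutator carries out a similar cancellation inside one path, at the price of producing a Lie bracket instead of a word. A left-normed bracket of distinct letters contains just one word beginning with its first letter, a familiar fact about free Lie algebras (see \cite{reutenauer}). A marker at the start of the input selects this word. With a second marker at the end, two commutators can be used at once, and their sizes add instead of multiplying.

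\begin{proposition}\label{prop:upper}
Let $I$ have length $n$ and let $0<\varepsilon<1$. With a budget $B=\mathcal O(n^3+n\log(1/\varepsilon))$, the coefficient $S(x)^I$ can be recovered to accuracy $\varepsilon$ by a fixed linear combination of the replies to either of the following families of queries.
\begin{enumerate}
\item[(i)] If $I$ is sorted, $R(I)$ plain queries whose filters have at most $d$ segments.
\item[(ii)] For any $I$ and any integer $0\le j\le n/2$, $2^{n-2j+2}$ queries whose filters have at most $6\cdot2^j+n$ segments. In these, $w^0$ is constant and $w^\pm$ are single segments.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:upper}. Part (i) is the construction \eqref{eq:forward} of \cite{ss}, with a small step size and equal terms collected.
\end{proof}

\begin{corollary}\label{cor:summary}
Let $I=(1,\dots,n)$ with $n$ sufficiently large. Consider deterministic kernel algorithms with budget $2^n$ which recover $S(x)^I$ to accuracy $2^{-22n^2}$. The least possible worst-case costs obey the following bounds.
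\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Cost & Lower bound & Upper bound\\ \hline
Number of kernels, all $m_i\le m$, where $m\ge n$ & $2^n/(n^5m^3)$ & $2^n$\\
Total number of segments & $2^{n/3}/n^{5/3}$ & $48\cdot2^{n/2}+8n$\\
Total number of segments, plain queries & $2^{n/2}/n^{5/2}$ & $n2^n$
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:main} with $B=2^n$, together with $\sum_i m_i^\kappa\le(\sum_i m_i)^\kappa$. The upper bounds follow from Proposition \ref{prop:upper}, with $j=\lfloor n/2\rfloor$ in the second row. The budget needed there is $\mathcal O(n^3)$, which is below $2^n$ for large $n$.
\end{proof}

\begin{remark}
The same comparison applies to every sorted $I$ with $d\ge2$. At the budget and accuracy of Corollary \ref{cor:summary}, with filters restricted to $m$ segments for some $d\le m\le n^{\mathcal O(1)}$, the optimal number of kernels is $R(I)$ up to a polynomial factor. In the model of Theorem \ref{thm:truncated}, identity \eqref{eq:forward} is exact at level $n$ and uses at most $dR(I)$ segments. There the optimal total number of segments lies between $R(I)/n^5$ and $dR(I)$, with no restriction on individual filters.
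\end{remark}

\section{Conclusion}\label{sec:conclusion}

For deterministic algorithms which need polynomially many bits of a coefficient with distinct indices, the exponential cost of kernel-based recovery survives adaptivity, nonlinear post-processing, padding, time augmentation and a budget as large as $2^n$. With filters of polynomial size, the $2^n$ kernels of \cite{ss} can be reduced by at most a polynomial factor. With long filters and padding, the total number of segments can be brought down to about $2^{n/2}$, but not below about $2^{n/3}$.

We have not determined the exponents in the last two rows of Corollary \ref{cor:summary}. Our lower bounds do not address randomised algorithms, coarse accuracy, or transformations of the input beyond those of Definition \ref{def:query}, and the hard inputs may have exponentially many segments. Finally, $R(I)$ grows only polynomially in $n$ when $d$ is fixed. We do not know whether nonlinear algorithms face an exponential barrier in fixed dimension.

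\appendix

\section{Proof of Proposition \ref{prop:lie}}\label{app:lie}

Here and in Appendix \ref{app:product} we use Markov's inequality \cite[Chapter 5]{be}: a real polynomial $f$ of degree at most $\Delta$ satisfies
\begin{equation}\label{eq:markov}
\max_{[a,b]}|f'|\le\frac{2\Delta^2}{b-a}\max_{[a,b]}|f|.
\end{equation}

\begin{proof}
Let $\mu\in\mathbb N_0^d$ be obtained from $(\nu_1,\dots,\nu_d)$ by subtracting $1$ from the $c^{th}$ entry, so that $|\mu|=n-1$. The part of $X_v$ of degree $n-1$ in $v$ is
\[
X_v^{(n)}=\sum_{j=0}^{n-1}\frac{(-1)^j}{j!\,(n-1-j)!}\,v^{\otimes j}e_c\,v^{\otimes(n-1-j)}.
\]
Writing $v^\mu=\prod_av_a^{\mu_a}$, we obtain
\begin{equation}\label{eq:monomial}
(X_v)^I=\frac{\gamma_c}{(n-1)!}\,v^\mu,
\end{equation}
and, for any path $z$,
\begin{equation}\label{eq:pairing}
\langle X_v^{(n)},S(z)^{(n)}_{[s,t]}\rangle=\sum_{j=0}^{n-1}\frac{(-1)^j}{\bigl(j!\,(n-1-j)!\bigr)^2}\int_s^t\langle v,z_u-z_s\rangle^j\,\langle v,z_t-z_u\rangle^{n-1-j}\,dz_u^{(c)}.
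\end{equation}

\emph{The subspaces.} Let $z$ be one of the given paths, with $m$ segments. If $s,u,t$ lie in a prescribed triple of segments, then $z_s,z_u,z_t$ lie in the affine hull of six vertices. Hence $z_u-z_s$ and $z_t-z_u$ lie in a subspace of dimension at most $5$ which depends only on the triple. At most $m^\kappa$ triples are needed to cover all $s\le u\le t$ with $(s,t)\in W_\kappa$. Let $\mathcal V$ be the family of all these subspaces, over all the given paths. By \eqref{eq:small}, $|\mathcal V|\le R(I)/n^5$.

\emph{A polynomial vanishing on them.} The number of exponents $\alpha\in\mathbb N_0^d$ with $\alpha\le\mu$ is $\prod_a(\mu_a+1)$, which lies between $R(I)/2$ and $2^{n-1}$. Their degrees take $n$ values, and $\alpha\mapsto\mu-\alpha$ exchanges the degrees $b$ and $n-1-b$. So for some $b\le(n-1)/2$, at least $R(I)/(2n)$ of them have degree $b$.

For a homogeneous polynomial of degree $b$, vanishing on a subspace of dimension at most $5$ imposes at most
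\[
\binom{b+4}{4}\le(b+1)^4\le\Bigl(\frac{n+1}{2}\Bigr)^4<\frac{n^4}{2}
\]
linear conditions. Vanishing on every member of $\mathcal V$ thus imposes fewer than $R(I)/(2n)$ conditions. It follows that some nonzero polynomial
\[
p_0(y)=\sum_{\alpha\le\mu,\ |\alpha|=b}C_\alpha y^\alpha
\]
vanishes on every member of $\mathcal V$. Normalise it so that $C_\beta=1=\max_\alpha|C_\alpha|$ for some $\beta$, and put $p(y)=y^{\mu-\beta}p_0(y)$. Then $p$ is homogeneous of degree $n-1$ and vanishes on every member of $\mathcal V$. Its coefficient at $y^\mu$ is $1$, and the absolute values of its coefficients sum to at most $2^{n-1}$. Define
\[
\ell=p(\partial_v)X_v\big|_{v=0}=p(\partial_v)X_v^{(n)}.
\]

\emph{Properties of $\ell$.} The tensor $\ell$ is homogeneous of degree $n$. By \eqref{eq:monomial}, $\ell^I=\gamma_c\,\mu!/(n-1)!$, where $\mu!=\prod_a\mu_a!$. Since $\gamma_c$ is a nonzero integer, $|\ell^I|\ge1/(n-1)!$.

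For $\zeta\in\R^d$ we have $p(\partial_v)\langle v,\zeta\rangle^{n-1}=(n-1)!\,p(\zeta)$. If $(s,t)\in W_\kappa$ and $s\le u\le t$, this vanishes at $\zeta=\sigma(z_u-z_s)+\tau(z_t-z_u)$ for all real $\sigma,\tau$. Comparing coefficients of $\sigma^j\tau^{n-1-j}$ shows that $p(\partial_v)$ annihilates each integrand in \eqref{eq:pairing}. Hence $\ell\in\cN_\kappa(z)$ for each of the given paths $z$.

Finally, let $\phi$ be a linear functional on $T^N$. The polynomial $v\mapsto\phi(X_v)$ has degree at most $N$. By \eqref{eq:markov}, each partial differentiation multiplies its supremum over $[-1,1]^d$ by at most $N^2$. Therefore
\[
|\phi(\ell)|\le2^{n-1}N^{2(n-1)}\max_{X\in\cX_c}|\phi(X)|.
\]
As $\aco(\cX_c)$ is compact, convex and symmetric, the separation theorem gives $\ell\in(2N^2)^{n-1}\aco(\cX_c)$.
\end{proof}

\section{Proof of Proposition \ref{prop:product}}\label{app:product}

We first record two consequences of \eqref{eq:markov} whose constants do not depend on the number of variables.

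\begin{lemma}\label{lem:markov}
Let $P$ be a real polynomial of total degree at most $\Delta$ with $|P|\le V$ on $[-1,1]^Q$, and let $t,t'\in[-1,1]^Q$. Write $t^{[j]}$ for $t$ with its $j^{th}$ coordinate replaced by $0$. Then
\begin{enumerate}
\item[(a)] $|P(t)-P(t')|\le2\Delta^2V\|t-t'\|_\infty$;
\item[(b)] $\sum_{j\in H}\bigl(P(t)-P(t^{[j]})\bigr)\le2\Delta^2V$ for every $H\subset\{1,\dots,Q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in[-1,1]^Q$, apply \eqref{eq:markov} on the segments from $t$ to $y$ and from $t$ to $-y$. This gives $|\nabla P(t)\cdot(\pm y-t)|\le2\Delta^2V$, and so $|\nabla P(t)\cdot y|\le2\Delta^2V$. This holds at every point of the cube, and we integrate from $t$ to $t'$.

(b) Replace each coordinate of $t$ indexed by $H$ with $0$, independently with probability $\lambda$, and let $f(\lambda)$ be the expected value of $P$. Each monomial of $P$ is multiplied by a power of $1-\lambda$ of exponent at most $\Delta$. Thus $f$ is a polynomial of degree at most $\Delta$ with $|f|\le V$ on $[0,1]$. The sum in question is $-f'(0)$, and \eqref{eq:markov} applies.
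\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:product}]
Let $\mathfrak g\subset\mathcal A$ be the Lie algebra generated by $\cX$, and let $q=\dim\mathfrak g\le D$. The case $q=0$ is trivial, so assume $q\ge1$ and fix a basis of $\mathfrak g$ in which to take determinants. For $Q\ge q$, $\mathbf X=(X_1,\dots,X_Q)\in\cX^Q$ and $t\in\R^Q$, put
\[
\Phi(t)=e^{t_1X_1}\cdots e^{t_QX_Q},\qquad
\xi_j(t)=\Phi(t)^{-1}\partial_j\Phi(t)=G_j^{-1}X_jG_j,
\]
where $G_j=e^{t_{j+1}X_{j+1}}\cdots e^{t_QX_Q}$. Each $\xi_j$ takes values in $\mathfrak g$. It is a polynomial in $t$ of degree less than $N$, because products of $N+1$ elements of $\cX$ vanish. For $E\subset\{1,\dots,Q\}$ with $|E|=q$, the minor
\[
P_{\mathbf X,E}(t)=\det\bigl(\xi_j(t)\bigr)_{j\in E}
\]
is therefore a polynomial of degree at most $\Delta$. Let $V_Q$ be the maximum of $|P_{\mathbf X,E}(t)|$ over all $\mathbf X$, $E$ and $t\in[-1,1]^Q$. It is attained, by compactness. Inserting or deleting a factor with $t_j=0$ does not change the other columns. In particular, $V_Q$ is nondecreasing in $Q$.

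\medskip
\emph{Step 1: $V_Q>0$ for large $Q$.} Let $\mathcal G$ be the group of finite products of factors $e^{tX}$ with $X\in\cX$ and $|t|\le1$. The span of the elements $g^{-1}Xg$, for $g\in\mathcal G$ and $X\in\cX$, is a subspace of $\mathfrak g$ which contains $\cX$ and is invariant under conjugation by $\mathcal G$. By differentiation it is invariant under brackets with elements of $\cX$, so it equals $\mathfrak g$. Choose a basis $g_a^{-1}Z_ag_a$, $1\le a\le q$, with $g_a\in\mathcal G$ and $Z_a\in\cX$. Write out
\[
\prod_{a=1}^q\bigl(g_a^{-1}\,e^{0\cdot Z_a}\,g_a\bigr)
\]
as a product of factors $e^{tX}$ with $|t|\le1$. Each bracket equals $1$, so the column belonging to $e^{0\cdot Z_a}$ is $g_a^{-1}Z_ag_a$. These $q$ columns give a nonzero minor.

\medskip
\emph{Step 2: $V_{Q+1}\le2V_Q$ for $Q\ge5\Delta^2$.} Choose $P=\pm P_{\mathbf X,E}$ and $t\in[-1,1]^{Q+1}$ with $P(t)=V_{Q+1}$. At least $4\Delta^2$ indices lie outside $E$. By Lemma \ref{lem:markov}(b), one of them satisfies $P(t)-P(t^{[j]})\le V_{Q+1}/2$. Deleting the $j^{th}$ factor leaves a product of $Q$ factors with a minor of absolute value $P(t^{[j]})\ge V_{Q+1}/2$.

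\medskip
\emph{Step 3: following the flow of $Y$.} Fix $Q=5\Delta^2$ and write $V=V_Q$. By Steps 1 and 2, $V>0$. Choose $\mathbf X$, $E$ and $t^*\in[-1,1]^Q$ with $|P_{\mathbf X,E}(t^*)|=V$, and set
\[
\rho=\frac1{8\Delta^2},\qquad t^0=(1-\rho)t^*,\qquad U=\{t:\|t-t^0\|_\infty\le\rho\}.
\]
Every $t\in U$ lies in $[-1,1]^Q$ and satisfies $\|t-t^*\|_\infty\le2\rho$. By Lemma \ref{lem:markov}(a), $|P_{\mathbf X,E}|\ge V/2$ on $U$. So, on a neighbourhood of $U$, there are unique smooth functions $u_j$ with
\[
Y=\sum_{j\in E}u_j(t)\,\xi_j(t).
\]

We claim that $|u_j|\le4$ on $U$. Since $u_j(t)$ is linear in $Y$, it is enough to consider $Y\in\cX$. By Cramer's rule, $u_j(t)P_{\mathbf X,E}(t)$ is the determinant obtained by replacing the column $\xi_j(t)$ with $Y$. Up to sign, this is a minor for the tuple $(X_1,\dots,X_Q,Y)$ at the point $(t,0)$. Its absolute value is at most $V_{Q+1}\le2V$, which proves the claim.

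Put $u_j=0$ for $j\notin E$, and solve $\dot t(\sigma)=u(t(\sigma))$ with $t(0)=t^0$. By the claim, the solution exists and remains in $U$ for $0\le\sigma\le\rho/4=1/(32\Delta^2)$. Along it, $\frac{d}{d\sigma}\Phi(t(\sigma))=\Phi(t(\sigma))\,Y$. Hence
\[
\exp\Bigl(\frac{Y}{32\Delta^2}\Bigr)=\Phi(t^0)^{-1}\,\Phi\bigl(t(\rho/4)\bigr),
\]
which is a product of $2Q=10\Delta^2$ factors of the required form.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}
In each case we construct a path $\hat x$ and a finite sum $F=\sum_\omega C_\omega S(z_\omega)$ which vanishes below some level $n'\le n+2$ and satisfies
\begin{equation}\label{eq:leading}
\langle S(\hat x)^{(n')},F^{(n')}\rangle=S(x)^I.
\end{equation}

(i) Take $\hat x=x$, $n'=n$ and $F=\prod_{a=1}^d(\exp(e_a)-1)^{\nu_a}$, whose lowest level is $e_I$. By the binomial theorem, $F$ is a combination of the signatures of the $R(I)$ paths $(l_1e_1)*\dots*(l_de_d)$ with $0\le l_a\le\nu_a$.

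(ii) Work in $\R^{n+2}$ with basis $e_0,\dots,e_{n+1}$. Let $Ax=\sum_{l=1}^nx^{(i_l)}e_l$ and $\hat x=e_0*(Ax)*e_{n+1}$. For paths $y,y'$, write $\{y,y'\}=y*y'*\rev y*\rev{y'}$. Suppose that $g=S(y)$ and $g'=S(y')$ are equal to $1+P$ and $1+P'$ up to higher levels, with $P,P'$ homogeneous of positive degree. The identity
\[
S(\{y,y'\})-1=(gg'-g'g)\,g^{-1}g'^{-1}
\]
shows that $S(\{y,y'\})$ equals $1+[P,P']$ up to higher levels. Define
\[
y_0=e_0,\quad y_l=\{y_{l-1},e_l\},\qquad y'_0=e_{n+1},\quad y'_l=\{e_{n+1-l},y'_{l-1}\}\qquad(1\le l\le j).
\]
The paths $y_j$ and $y_j'$ each consist of $3\cdot2^j-2$ unit segments. Put
\[
F=\bigl(S(y_j)-1\bigr)\prod_{l=j+1}^{n-j}\bigl(\exp(e_l)-1\bigr)\,\bigl(S(y'_j)-1\bigr).
\]
This is a signed sum of $2^{n-2j+2}$ signatures of paths with at most $6\cdot2^j+n$ segments. It vanishes below level $n'=n+2$, and
\[
F^{(n+2)}=[\cdots[e_0,e_1],\dots,e_j]\;e_{j+1}\cdots e_{n-j}\;[e_{n-j+1},\dots,[e_n,e_{n+1}]\cdots].
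\]
Every word appearing here contains each of $0,\dots,n+1$ once. Its coefficient in $S(\hat x)$ vanishes unless it begins with $0$ and ends with $n+1$. The only such word is $(0,1,\dots,n+1)$, which appears with coefficient $1$. Its coefficient in $S(\hat x)$ is $S(x)^I$, which proves \eqref{eq:leading}.

\medskip
It remains to suppress the higher levels. In both cases $\sum_\omega|C_\omega|\le2^{n+2}$. Since $\|A\|\le\sqrt n$, the query with filter $z_\omega$ has scale at most $\theta=3n(6\cdot2^{n/2}+n)$. Use the filters $hz_\omega$, with
\[
h=\frac{\varepsilon}{3\cdot2^{n+2}\,\theta^{n+3}}.
\]
These queries have scale at most $h\theta\le1$. By \eqref{eq:decay} and \eqref{eq:leading},
\[
\Bigl|h^{-n'}\sum_\omega C_\omega\kk_{\hat x,hz_\omega}-S(x)^I\Bigr|
\le2^{n+2}h^{-n'}\sum_{k>n'}\frac{(h\theta)^k}{(k!)^2}
\le2^{n+2}h\,\theta^{n'+1}\le\frac\varepsilon3.
\]
Errors in the replies add at most $2^{n+2}h^{-n-2}2^{-B}$. As $\log(1/h)=\mathcal O(n^2+\log(1/\varepsilon))$, this is at most $\varepsilon/3$ for some $B=\mathcal O(n^3+n\log(1/\varepsilon))$ and for every larger budget.
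\end{proof}

\end{document}
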